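\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\cS}{\mathcal{S}}
\newcommand*{\id}{\mathds{1}}
\newcommand*{\tr}{\mathrm{tr}}
\newcommand*{\proj}[1]{|#1\rangle\!\langle #1|}

\title{A short proof that the marginal is pretty good}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-14mm}

\begin{abstract}
Minimizing a R\'enyi divergence between $\rho_{AB}$ and $\tau_A\otimes\sigma_B$ over $\sigma_B$ is a common step in one-shot information theory. Schmitt, Jiang, Li, and Renes showed that, for finite-dimensional states and $\alpha\in(0,1)$, the choice $\sigma_B=\rho_B$ is within a factor $1/\alpha$ of the minimum, both for the Petz and for the sandwiched divergence. This note derives both bounds from one short argument, based on the H\"older, Jensen, and triangle inequalities and on tensor powers. It needs no data processing, pinching, operator convexity, or representation theory, and it applies to every $\alpha$-$z$ R\'enyi divergence with $\alpha\in(0,1)$ and $z\geq\alpha$.
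\end{abstract}

\section{Introduction}
R\'enyi conditional entropies and mutual informations come in two versions, according to whether the reference state on $B$ is optimized or is taken to be the marginal~\cite{Tomamichel}. Schmitt, Jiang, Li, and Renes~\cite{SJLR} compared the two choices. For finite-dimensional states $\rho_{AB}$ and $\tau_A$ and for $\alpha\in(0,1)$, they proved
\begin{align}
D_\alpha(\rho_{AB}\|\tau_A\otimes\rho_B)
&\leq\frac1\alpha\min_{\sigma_B}D_\alpha(\rho_{AB}\|\tau_A\otimes\sigma_B),
\label{eq:petz}\\
\tilde D_\alpha(\rho_{AB}\|\tau_A\otimes\rho_B)
&\leq\frac1\alpha\min_{\sigma_B}\tilde D_\alpha(\rho_{AB}\|\tau_A\otimes\sigma_B),
\label{eq:sandwiched}
\end{align}
where $D_\alpha$ is the Petz and $\tilde D_\alpha$ the sandwiched R\'enyi divergence.

Their proof, the only one known to us, has three stages. First, Eq.~\eqref{eq:petz} is obtained from the explicit Petz optimizer and data processing. Next, Eq.~\eqref{eq:sandwiched} for $\alpha\geq1/2$ is reduced to Eq.~\eqref{eq:petz} by three commuting pinchings on $n$ copies. This step uses a pinching estimate from~\cite{HT}, a representation-theoretic bound on the spectrum of permutation-invariant operators, and data processing for $\tilde D_\alpha$. Finally, the range $\alpha<1/2$ requires a modified pinching and an approximate form of data processing, which rests on a concavity theorem from~\cite{CFL}.

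Our main result is a single elementary proof of Eqs.~\eqref{eq:petz} and~\eqref{eq:sandwiched} for all $\alpha\in(0,1)$ and states of any rank. It goes as follows. Each divergence is a multiple of the logarithm of a Schatten (quasi-)norm of $\rho_{AB}^a(\tau_A\otimes\sigma_B)^b$, where $a,b>0$ satisfy $\alpha b=(1-\alpha)a$. We split this operator into terms labelled by an eigenvalue $r$ of $\rho_B$ and an eigenvalue $s$ of $\sigma_B$. The norm of a term is at most $(s/r)^b$ times the value achieved by the marginal, and it is also at most $(r/s)^a$. In the geometric mean of these bounds with weights $\alpha$ and $1-\alpha$, the eigenvalues cancel, which explains the factor $1/\alpha$. Adding up the terms costs a prefactor that tensor powers remove. The same lines prove the bound for all $\alpha$-$z$ divergences with $z\geq\alpha$, and a closing remark gives the best constant for $0<z<\alpha$.

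The individual devices are not new. Removing a polynomial loss by passing to $n$ copies is the step we keep from~\cite{SJLR}, where it is used for Eq.~\eqref{eq:sandwiched}. It is the tensor power trick~\cite{Tao}, applied to trace inequalities in~\cite{SBT}. Expansions over pairs of eigenspaces of two states appear in~\cite{Petz,NS}. Taking a geometric mean of two bounds on each term is an elementary substitute for norm interpolation, whose complex version is applied to R\'enyi quantities in~\cite{Beigi,RGT}. H\"older's inequality for quasi-norms was used in~\cite{IRS} to prove the related pretty good bound $\alpha D_\alpha\leq\tilde D_\alpha$.

\section{Preliminaries}
All systems are finite-dimensional, and $\cS(B)$ is the set of density operators on $B$. For $p>0$, let $\|X\|_p=\tr[(X^\dagger X)^{p/2}]^{1/p}$, and let $\|X\|_\infty$ be the operator norm. These quantities are multiplicative under tensor products. We quote two textbook facts about them. The first is H\"older's inequality~\cite[Exercise~IV.2.7]{Bhatia} (see~\cite[Corollary~3.3.3]{Iten} for a full proof),
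\begin{equation}\label{eq:holder}
\|XY\|_p\leq\|X\|_q\,\|Y\|_{q'}
\qquad\text{for } p,q,q'\in(0,\infty] \text{ with } \tfrac1p=\tfrac1q+\tfrac1{q'}.
\end{equation}
The second is the triangle inequality, which for $p<1$ goes back to~\cite{McCarthy,Rotfeld}:
\begin{equation}\label{eq:triangle}
\|X+Y\|_p^\kappa\leq\|X\|_p^\kappa+\|Y\|_p^\kappa
\qquad\text{for } p>0 \text{ and } \kappa=\min\{p,1\}.
\end{equation}

Given $\alpha\in(0,1)$ and $z>0$, we set
\begin{equation}\label{eq:exponents}
p=2z,\qquad a=\frac{\alpha}{p},\qquad b=\frac{1-\alpha}{p},
\qquad\text{so that}\qquad a+b=\frac1p,\qquad \alpha b=(1-\alpha)a.
\end{equation}
The $\alpha$-$z$ R\'enyi divergence~\cite{AD} of two states is
\begin{equation}\label{eq:def}
D_{\alpha,z}(\rho\|\sigma)
=\frac1{\alpha-1}\log\tr\left[(\sigma^b\rho^{2a}\sigma^b)^z\right]
=\frac{p}{\alpha-1}\log\|\rho^a\sigma^b\|_p,
\end{equation}
with $\log0=-\infty$. The Petz divergence is $D_\alpha=D_{\alpha,1}$ and the sandwiched divergence is $\tilde D_\alpha=D_{\alpha,\alpha}$. Both satisfy $z\geq\alpha$, or equivalently $a\leq1/2$.

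\section{Petz--R\'enyi and sandwiched--R\'enyi bounds}
The proof uses two lemmas. The first is a standard form of Jensen's trace inequality. In the sandwiched case $a=1/2$ it is just the definition of $\|\cdot\|_2$.

\begin{lemma}\label{lem:jensen}
Let $\rho\geq0$, $\|K\|_\infty\leq1$, and $0<a\leq1/2$. Then $\|\rho^aK\|_{1/a}\leq\tr[K^\dagger\rho K]^a$.
\end{lemma}

\begin{proof}
Let $\rho=\sum_j\lambda_j\proj{e_j}$ be a spectral decomposition, and let $\{|i\rangle\}$ be an orthonormal eigenbasis of $K^\dagger\rho^{2a}K$. The weights $w_{ij}=|\langle e_j|K|i\rangle|^2$ satisfy $\sum_jw_{ij}\leq1$. The function $x\mapsto x^{1/(2a)}$ is convex and vanishes at zero, so
\begin{equation}
\|\rho^aK\|_{1/a}^{1/a}
=\sum_i\Big(\sum_jw_{ij}\lambda_j^{2a}\Big)^{1/(2a)}
\leq\sum_{i,j}w_{ij}\lambda_j
=\tr[K^\dagger\rho K].\qedhere
\end{equation}
\end{proof}

The second lemma is the main estimate. For states $\rho_{AB}$, $\tau_A$, and $\sigma_B$, abbreviate
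\begin{equation}\label{eq:f}
f(\sigma_B)=\big\|\rho_{AB}^a(\tau_A\otimes\sigma_B)^b\big\|_p.
\end{equation}

\begin{lemma}\label{lem:term}
Let $\alpha\in(0,1)$ and $z\geq\alpha$. Let $P_r$ be the spectral projector of $\rho_B$ for an eigenvalue $r>0$, let $\Pi_s$ be that of $\sigma_B$ for an eigenvalue $s>0$, and define
\begin{equation}
T_{rs}=\rho_{AB}^a\,(\id_A\otimes P_r\Pi_s)\,(\tau_A\otimes\sigma_B)^b.
\end{equation}
Then $\|T_{rs}\|_p\leq f(\rho_B)^\alpha$.
\end{lemma}

\begin{proof}
Put $K=\id_A\otimes P_r\Pi_s$, so that $\|K\|_\infty\leq1$. Since
$P_r\Pi_s\sigma_B^b=s^bP_r\Pi_s=(s/r)^b\rho_B^bP_r\Pi_s$, H\"older's inequality with $q'=\infty$ gives
\begin{equation}\label{eq:first}
\|T_{rs}\|_p
=\Big(\frac sr\Big)^b\big\|\rho_{AB}^a(\tau_A\otimes\rho_B)^bK\big\|_p
\leq\Big(\frac sr\Big)^bf(\rho_B).
\end{equation}
Next, because $\rho_B$ is the marginal of $\rho_{AB}$ and $s\,\tr[\Pi_s]\leq\tr[\sigma_B]=1$,
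\begin{equation}\label{eq:marginal}
\tr[K^\dagger\rho_{AB}K]
=\tr[\Pi_sP_r\rho_BP_r\Pi_s]
=r\,\tr[P_r\Pi_s]
\leq\frac rs.
\end{equation}
As $\tau_A\otimes\sigma_B$ is a state, $\|(\tau_A\otimes\sigma_B)^b\|_{1/b}=1$. With $a+b=1/p$ we obtain a second bound,
\begin{equation}\label{eq:second}
\|T_{rs}\|_p
\overset{\text{H\"older}}{\leq}\|\rho_{AB}^aK\|_{1/a}
\overset{\text{Lemma~\ref{lem:jensen}}}{\leq}\tr[K^\dagger\rho_{AB}K]^a
\overset{\text{Eq.~\eqref{eq:marginal}}}{\leq}\Big(\frac rs\Big)^a.
\end{equation}
Raise Eq.~\eqref{eq:first} to the power $\alpha$ and Eq.~\eqref{eq:second} to the power $1-\alpha$, and multiply. The powers of $s/r$ cancel because $\alpha b=(1-\alpha)a$, leaving $\|T_{rs}\|_p\leq f(\rho_B)^\alpha$.
\end{proof}

It remains to add up the terms.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$ and $z\geq\alpha$. For all finite-dimensional states $\rho_{AB}$ and $\tau_A$,
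\begin{equation}\label{eq:main}
D_{\alpha,z}(\rho_{AB}\|\tau_A\otimes\rho_B)
\leq\frac1\alpha\min_{\sigma_B\in\cS(B)}D_{\alpha,z}(\rho_{AB}\|\tau_A\otimes\sigma_B).
\end{equation}
The choices $z=1$ and $z=\alpha$ give Eqs.~\eqref{eq:petz} and~\eqref{eq:sandwiched}, respectively.
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:def} and $\alpha-1<0$, we have to show that $f(\sigma_B)\leq f(\rho_B)^\alpha$ for each $\sigma_B\in\cS(B)$. Let $r$ and $s$ run over the distinct nonzero eigenvalues of $\rho_B$ and $\sigma_B$, and let $\nu(\rho_B)$ and $\nu(\sigma_B)$ count these eigenvalues. The sums $\sum_rP_r$ and $\sum_s\Pi_s$ project onto the supports of $\rho_B$ and $\sigma_B$. Since the support of $\rho_{AB}$ lies in that of $\id_A\otimes\rho_B$,
\begin{equation}
\rho_{AB}^a(\tau_A\otimes\sigma_B)^b=\sum_{r,s}T_{rs}.
\end{equation}
The triangle inequality~\eqref{eq:triangle} and Lemma~\ref{lem:term} now yield
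\begin{equation}\label{eq:lossy}
f(\sigma_B)\leq\big(\nu(\rho_B)\,\nu(\sigma_B)\big)^{1/\kappa}f(\rho_B)^\alpha.
\end{equation}

Apply Eq.~\eqref{eq:lossy} to $\rho_{AB}^{\otimes n}$, $\tau_A^{\otimes n}$, and $\sigma_B^{\otimes n}$. The marginal becomes $\rho_B^{\otimes n}$, and both values of $f$ are raised to the power $n$. With $d=\dim B$, each eigenvalue of the $n$-th tensor power of a state on $B$ has the form $\lambda_1^{k_1}\cdots\lambda_d^{k_d}$, where the $\lambda_i$ are the eigenvalues of that state and $k_i\in\{0,\dots,n\}$. Hence both counts are at most $(n+1)^d$. Taking $n$-th roots gives
\begin{equation}
f(\sigma_B)\leq(n+1)^{2d/(\kappa n)}f(\rho_B)^\alpha,
\end{equation}
and the prefactor tends to $1$ as $n\to\infty$.
\end{proof}

\begin{remark}[Non-full-rank states]
Only positive powers of states and only nonzero eigenvalues occur above. Singular states and infinite divergences are therefore covered without any approximation.
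\end{remark}

\begin{remark}[Tightness]
In~\cite{SJLR}, Eqs.~\eqref{eq:petz} and~\eqref{eq:sandwiched} are shown to be tight for uniform $\tau_A$ in the limit of large dimension. For pure $\tau_A$, two classical bits give equality in Eq.~\eqref{eq:main}: take $\tau_A=\proj0$ and $\rho_{AB}=\lambda\proj{00}+(1-\lambda)\proj{11}$ with $\lambda\in(0,1)$.
\end{remark}

\begin{proof}
Here $f(\sigma_B)=\lambda^a\langle0|\sigma_B^{2b}|0\rangle^{1/2}$. Its maximum is $\lambda^a$, whereas $f(\rho_B)=\lambda^{a+b}=(\lambda^a)^{1/\alpha}$.
\end{proof}

\begin{remark}[The range $z<\alpha$]
For $0<z<\alpha<1$, Eq.~\eqref{eq:main} holds with $1/\alpha$ replaced by the larger constant $1+\frac{1-\alpha}{z}$, and this constant is optimal. In particular, the hypothesis $z\geq\alpha$ in Theorem~\ref{thm:main} cannot be weakened.
\end{remark}

\begin{proof}
Now $a>1/2$, and H\"older's inequality takes the place of Lemma~\ref{lem:jensen} in Eq.~\eqref{eq:second}:
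\begin{equation}\label{eq:second-alt}
\|T_{rs}\|_p\leq\|\rho_{AB}^aK\|_{1/a}
\leq\big\|\rho_{AB}^{a-1/2}\big\|_{1/(a-1/2)}\,\big\|\rho_{AB}^{1/2}K\big\|_2
\leq\Big(\frac rs\Big)^{1/2}.
\end{equation}
Eq.~\eqref{eq:first} is unchanged. For $\theta=1/(1+2b)$ we have $\theta b=(1-\theta)/2$, so combining Eqs.~\eqref{eq:first} and~\eqref{eq:second-alt} with weights $\theta$ and $1-\theta$ gives $\|T_{rs}\|_p\leq f(\rho_B)^\theta$. The proof of Theorem~\ref{thm:main} then shows $f(\sigma_B)\leq f(\rho_B)^\theta$, which is the bound with constant $1/\theta=1+\frac{1-\alpha}{z}$.

For optimality, take $\tau_A=\proj0$ and $\rho_{AB}=\proj\psi$, where $|\psi\rangle=\sqrt\lambda\,|00\rangle+\sqrt{1-\lambda}\,|11\rangle$ and $\lambda\in(0,1)$. Then $f(\sigma_B)=\lambda^{1/2}\langle0|\sigma_B^{2b}|0\rangle^{1/2}$ has maximum $\lambda^{1/2}$, whereas $f(\rho_B)=\lambda^{1/2+b}=(\lambda^{1/2})^{1/\theta}$.
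\end{proof}

\section{AI Statement}
The proofs and the text of this note were produced by Claude, an AI system made by Anthropic.

\end{document}
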